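# Adversarially Robust Linear-Quadratic Control Against Delayed and Anticipating Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarially robust linear-quadratic control, a power-limited adversary perturbs the process noise at the instant it sees it, and the optimal state feedback is static. We ask what happens when the adversary sees the noise late, or early. For state feedback, Gaussian noise, and a budget on expected power, we solve the game for every finite delay or preview. Its value is given by a one-parameter family of semidefinite programs, and a finite-order linear controller is optimal among all causal policies. When each of the $n$ states is disturbed, $n(d-1)$ controller states suffice against delay $d\ge1$, and some problems need that many. We then quantify the worth of the adversary's information. For every plant, the value converges exponentially as the preview grows, and at rate $O(d^{-2})$ as the delay grows. The asymmetry is real: with one disturbance channel and two nondegeneracy conditions, the rate in the delay is exactly $d^{-3}$.

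## 1 Introduction

Controllers must often cope with random noise and hostile inputs together. Lee et al. (2022) model this by adding to the noise a perturbation of bounded average power, chosen by an adversary who has observed the noise up to the present. They show that a static central $\mathcal H_\infty$ gain is optimal, and bound the nominal performance it gives up.

This simple answer depends on the adversary's timing. If the adversary never sees the noise, one obtains the exact mixed $\mathcal H_2/\mathcal H_\infty$ problem, whose solution can have infinite order (Megretski, 1994). If it sees the entire future, one obtains Wasserstein robust control, whose solution is non-rational in general (Hajar et al., 2024). An attacker who reads delayed telemetry, or holds a short forecast, lies between these cases. We study the whole family, indexed by the adversary's *latency* $d$, where negative latency means preview.

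### 1.1 Contributions

All results concern state feedback, Gaussian noise, and an expected power budget.

- We solve the game for every finite $d$ (Theorem 1). The value is computed from the usual $\mathcal H_\infty$ Riccati solution and two linear matrix inequalities, with no truncation error. An optimal controller needs memory linear in $|d|$. For delays and fully disturbed states, our bound on its order is sharp (Proposition 1).
- For every plant, the advantage of unlimited preview over $k$ steps of preview is exponentially small in $k$ (Theorem 2). The advantage of $d$-step-old information over none is $O(d^{-2})$, with an explicit constant (Theorem 3).
- Old information can stay valuable long after the closed-loop transients have died out. Under two conditions on the LQR loop, its worth at small budgets does not decay exponentially (Theorem 4). For nondegenerate single-channel problems it is $\Theta(d^{-3})$ (Theorem 5). This covers every scalar plant with $A,B,Q\neq0$ at small budgets.

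### 1.2 Related Work

Zhou et al. (1994) analyze bounded-power inputs that are independent of a white noise, causally dependent on it, or noncausally dependent on it. These correspond to $d=+\infty,0,-\infty$. Synthesis for the causal case is treated by Doyle et al. (1994) and Lee et al. (2022, 2023). The case $d=1$ gives the classical Riccati upper bound on the $\mathcal H_2$ cost, of the kind minimized by Bernstein and Haddad (1989). We know of no solution for other finite latencies. Preview control (e.g., Liu and Seiler, 2026) varies the controller's information instead.

Sznaier (1994) and Scherer (1995) approximate mixed problems by finite convex programs. We borrow from this literature the idea of fixing finitely many impulse response coefficients and completing them through an $\mathcal H_\infty$ problem. We apply it to the spectral factor of the unused $\mathcal H_\infty$ margin, where it turns out to be exact. Our degree bound resembles those obtained from weighted entropies by Byrnes et al. (2001), and the constraint encoding time invariance is a displacement inequality (Kailath and Sayed, 1995). The optimality conditions at $d=\pm\infty$, which we rederive in the form we need, are close to those of Megretski (1994) and Hajar et al. (2024).

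**Notation:** Transfer functions are written in the unit delay $\zeta=e^{i\theta}$, and $\int$ is the mean over the circle. The coefficient of $\zeta^k$ in $f$ is $\hat f(k)$. The parts of $f$ with $k\ge0$ and $k<0$ are $[f]_+$ and $[f]_-$. We set $\|f\|_\Sigma^2=\int\operatorname{tr}(f\Sigma f^*)$, and $\langle X,\Phi\rangle=\int\operatorname{tr}(X\,d\Phi)$ for a matrix measure or density $\Phi$. The operator $v\mapsto[Xv]_+$ on $\mathcal H_2$ is $\operatorname{Toep}(X)$. Positive constants $c,C$ may depend on the problem data, but not on the latency.

## 2 Adversarially Robust Linear-Quadratic Control with Latency

Consider
$$x_{t+1}=Ax_t+Bu_t+B_wv_t,\qquad v_t=w_t+\delta_t,\qquad z_t=(Q^{1/2}x_t,\;R^{1/2}u_t),\qquad x_0=0,$$
with $x_t\in\mathbb R^n$ and $v_t\in\mathbb R^p$. The $w_t$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. We assume that $Q\succeq0$, $R\succ0$, $(A,B,Q^{1/2})$ is stabilizable and detectable, and $B_w$ has full column rank. Lee et al. (2022) take $B_w=I$. Let $\gamma_\infty$ be the optimal $\mathcal H_\infty$ gain. We assume $\gamma_\infty>0$, since otherwise all values below vanish.

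A policy $\pi$ chooses $u_t$ as a measurable function of $x_{0:t}$, or equivalently of $v_{0:t-1}$. An adversary of latency $d\in\mathbb Z\cup\{\pm\infty\}$ chooses $\delta_t$ as a measurable function of $w_{0:t-d}$ and an independent random seed. For a budget $\varepsilon>0$, it must satisfy $\limsup_\tau\frac1\tau\sum_{t<\tau}\mathbb E\|\delta_t\|^2\le\varepsilon$. Define
$$\mathrm{AC}_d(\pi)=\sup_{\delta}\ \limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb E\|z_t\|^2,\qquad \mathrm{AC}^\star_d=\inf_\pi\mathrm{AC}_d(\pi).$$
The value $\mathrm{AC}_d^\star$ is nonincreasing in $d$.

Let $P_\star,K_\star$ solve the nominal LQR problem, and put $A_\star=A+BK_\star$ and $R_\star=R+B^\top P_\star B$. Writing $u_{t+1}=K_\star x_{t+1}+R_\star^{-1/2}r_t$ gives $z_{t+1}=(T_\star v+Ur)_t$ with $T_\star,U$ stable and rational. The Riccati equation yields the standard identities
$$U^*U=I,\qquad F:=U^*T_\star=R_\star^{-1/2}B^\top(\zeta I-A_\star^\top)^{-1}P_\star B_w .$$
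Stabilizing linear controllers correspond to $r=\Theta v$, where $\Theta\in\mathcal H_\infty$ has real coefficients. We identify such a controller with its closed loop $T=T_\star+U\Theta$. Its nominal cost is $\mathrm{NC}(T)=\|T\|_\Sigma^2$, and
$$X:=T^*T=N+(F+\Theta)^*(F+\Theta),\qquad N:=T_\star^*T_\star-F^*F\succeq0. \tag{1}$$
Thus $N$ is the part of $X$ that even a noncausal controller cannot remove.

Let $\mathcal S_d$ be the set of spectra
$$\Phi=D\Sigma D^*+\mu,\qquad D=I+\Delta,\qquad \hat\Delta(k)=0\ \text{ for }k<d,\qquad \|\Delta\|_\Sigma^2+\langle I,\mu\rangle\le\varepsilon .$$
These are produced by $\delta=\Delta w+\delta'$, where $\delta'$ is a stationary Gaussian process independent of $w$ with spectral measure $\mu$. Put $J(\Phi)=\inf_{T\text{ rational}}\langle T^*T,\Phi\rangle$.

**Lemma 1.** *For every $d\in\mathbb Z\cup\{\pm\infty\}$ and rational $T$, we have $\mathrm{AC}_d(T)=\max_{\Phi\in\mathcal S_d}\langle X,\Phi\rangle$. Moreover,*
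$$\mathrm{AC}_d^\star=\inf_{T\text{ rational}}\mathrm{AC}_d(T)=\max_{\Phi\in\mathcal S_d}J(\Phi).$$

In particular, $\mathrm{AC}_{+\infty}(T)=\mathrm{NC}(T)+\varepsilon\|T\|_\infty^2$.

Now let $d$ be finite. Set $\ell=d$ if $d\ge1$, and $\ell=1-d$ if $d\le0$. For $\gamma>\gamma_\infty$, let
$$P_\gamma=\mathtt{dare}\big(A,[B\ \ B_w],Q,\operatorname{diag}(R,-\gamma^2I)\big)$$
be the stabilizing solution. Define a symmetric $p\ell\times p\ell$ matrix $\Omega_\gamma$ by
$$\bar v^\top\Omega_\gamma\bar v=\gamma^2\|\bar v\|^2-\min_{u_1,\dots,u_{\ell-1}}\Big\{\sum_{t=1}^{\ell-1}\|z_t\|^2+x_\ell^\top P_\gamma x_\ell\Big\}, \tag{2}$$
where $\bar v=(v_0,\dots,v_{\ell-1})$, $x_0=0$ and $u_0=0$. Let $Z$ be the block down-shift matrix. For $G\succ0$ with $p\times p$ blocks indexed from $0$, let
$$f_d(\gamma,G)=\begin{cases}\gamma^2\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma G_{00}),& d\ge1,\\[2pt] \gamma^4\operatorname{tr}\big(\Sigma\,(G^{-1})_{\ell-1,\ell-1}\big)-\gamma^2\operatorname{tr}\Sigma,& d\le0.\end{cases}$$

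**Theorem 1.** *For every finite $d$,*
$$\mathrm{AC}_d^\star=\inf\big\{\gamma^2\varepsilon+f_d(\gamma,G)\ :\ \gamma>\gamma_\infty,\ \ G\succ0,\ \ Z^\top GZ\preceq G\preceq\Omega_\gamma\big\}. \tag{3}$$
*This problem is jointly convex in $(\gamma^2,G)$, and is a semidefinite program for fixed $\gamma$. The value $\mathrm{AC}_d^\star$ is attained by a linear controller whose closed-loop map $v\mapsto(x,u)$ has McMillan degree at most $n+p(\ell-1)$. If $B_w=I$, this controller has a realization with at most $n(\ell-1)$ states.*

The proof is constructive and gives the following procedure.

**Algorithm 1.**

1. Search over $\gamma^2$, solving (3) for $G$ at each trial value.
2. Factor $G-Z^\top GZ=[W_{\ell-1}\cdots W_0]^\top[W_{\ell-1}\cdots W_0]$.
3. Append to the plant the states $\xi^1,\dots,\xi^{\ell-1}$, a fictitious control input $\xi^\ell$, and an output $y$:
$$\xi^j_{t+1}=\xi^{j+1}_t+W_jv_t\quad(1\le j<\ell),\qquad y_t=\xi^1_t+W_0v_t. \tag{4}$$
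4. For any $\gamma'>\gamma$, compute a stabilizing static state feedback for the augmented plant with gain below $\gamma'$ from $v$ to $(z,y)$.

Step 4 is always feasible, and the resulting controller has $\mathrm{AC}_d\le\gamma'^2\varepsilon+f_d(\gamma',G)$. In general, the added memory cannot be avoided.

**Proposition 1.** *Take $n$ decoupled copies of a scalar plant with $A,B,Q\ne0$, with $B_w=I$ and $\Sigma=\sigma^2I$. For each $d\ge2$ and all sufficiently small $\varepsilon$, every optimal linear time-invariant controller has at least $n(d-1)$ states.*

**Remark 1.** If $\ell=1$, the best choice is $G=\Omega_\gamma=\gamma^2I-B_w^\top P_\gamma B_w$. For $B_w=I$, this gives $f_1=\operatorname{tr}(P_\gamma\Sigma)$ and $f_0=\operatorname{tr}(M_\gamma\Sigma)$, where $M_\gamma=P_\gamma+P_\gamma(\gamma^2I-P_\gamma)^{-1}P_\gamma$. The case $d=0$ therefore recovers the value that Lee et al. (2022) obtain under a pathwise budget.

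## 3 Bounds on the Value of the Adversary's Information

We now compare finite latency with its two limits.

### 3.1 Upper Bounds

A short forecast is almost as dangerous as a complete one.

**Theorem 2.** *There are $C<\infty$ and $\rho<1$ such that, for all $k\ge0$,*
$$0\le\mathrm{AC}^\star_{-\infty}-\mathrm{AC}^\star_{-k}\le C\rho^k .$$

The proof shows that the optimal loop at $d=-\infty$ is real-analytic on the circle. The worst-case filter can then be truncated at an exponentially small loss.

For delays, we use the operator $\Lambda$ on $\mathcal H_2$ defined by
$$\langle v,\Lambda v\rangle=\min_{r\in\mathcal H_2}\|T_\star v+Ur\|_2^2=\|T_\star v\|_2^2-\|[Fv]_+\|_2^2 .$$
This is the cost of a controller that knows $v$ in advance but has $u_0=0$. Every closed loop satisfies $\operatorname{Toep}(X)\succeq\Lambda$. Expanding $T_\star$ and $F$ gives the blocks
$$\Lambda_{i+k,i}=B_w^\top P_\star A_\star^k(I-\Pi_iP_\star)B_w,\qquad \Pi_i=\sum_{j<i}A_\star^jBR_\star^{-1}B^\top (A_\star^\top)^j,\qquad i,k\ge0, \tag{5}$$
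where $\Pi_i$ is a controllability gramian of the LQR loop. Hence $c_\Lambda:=\sum_{k\ge1}k^2\sup_i\|\Lambda_{i+k,i}\|$ is finite.

**Theorem 3.** *For all $d\ge1$,*
$$0\le\mathrm{AC}^\star_d-\mathrm{AC}^\star_{+\infty}\le\frac{\pi^2c_\Lambda\,(\varepsilon+\operatorname{tr}\Sigma)}{(d+1)^2}.$$

### 3.2 Lower Bounds

Since the blocks (5) decay geometrically, one might expect an exponential rate for delays too. The obstruction is the roughness of the optimal loop against a blind adversary. Let $T_b$ be the unique minimizer of $\mathrm{NC}(T)+\varepsilon\|T\|_\infty^2$ over $\Theta\in\mathcal H_\infty$, and write $X_b=T_b^*T_b$ and $\gamma_b=\|T_b\|_\infty$.

**Theorem 4.** *There is $c>0$ such that, for all $d\ge1$,*
$$\mathrm{AC}^\star_d-\mathrm{AC}^\star_{+\infty}\ge c\sum_{|k|\ge2d}\|\hat X_b(k)\|_F^2. \tag{6}$$
*Suppose also that $\theta\mapsto\|T_\star(e^{i\theta})\|$ is not constant and that $\|T_\star\|_\infty^2>\|N\|_\infty$. Then, for all sufficiently small $\varepsilon$, the left side is not $O(\rho^d)$ for any $\rho<1$.*

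With one disturbance channel we can identify the exponent.

**Theorem 5.** *Suppose $p=1$ and $\gamma_b^2>\|N\|_\infty$. Then $X_b=\min\{\gamma_b^2,N+g\}$ for a nonnegative rational function $g$ without poles on the circle, and*
$$\mathrm{AC}^\star_d-\mathrm{AC}^\star_{+\infty}\le Cd^{-3}.$$
*If in addition $\gamma_b^2-N-g$ has a simple zero on the circle, so that $X_b$ has a corner, then $\mathrm{AC}^\star_d-\mathrm{AC}^\star_{+\infty}\ge cd^{-3}$.*

## 4 A Scalar Example

Consider a scalar plant with $B_w=1$ and $A,B,Q\ne0$. Then $P_\star>0$ and $A_\star\neq0$.

**Two steps of delay.** With $\beta=P_\gamma R/(R+B^2P_\gamma)$, definition (2) gives
$$\Omega_\gamma=\begin{bmatrix}\gamma^2-Q-\beta A^2&-\beta A\\-\beta A&\gamma^2-\beta\end{bmatrix}.$$
For large $\gamma$, replacing the last entry by $\gamma^2/2$ gives a feasible $G$ with the largest possible $G_{00}$. Hence the optimal $f_2$ is $\Sigma(Q+\beta A^2)$. In this regime, the extra delay acts as one nominal Riccati step applied to $P_\gamma$.

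**Long delays.** The functions $T_\star^*T_\star$, $|F|^2$, $N$ and $g$ are all constant multiples of $|\zeta-A_\star|^{-2}$; for $g$, see Appendix B.4 and (13). The first two are nonzero, so both hypotheses of Theorem 4 hold.

For small $\varepsilon$, the proof of that theorem shows that $\gamma_b^2>\|N\|_\infty$ and that $X_b$ is not constant. Thus $Y=\gamma_b^2-N-g$ is positive somewhere, and by Appendix B.4 it is also negative somewhere. As $Y$ is a Möbius function of $\cos\theta$, it has a simple zero in $(0,\pi)$. Theorems 2 and 5 now give, for every such plant and each sufficiently small budget,
$$cd^{-3}\le\mathrm{AC}^\star_d-\mathrm{AC}^\star_{+\infty}\le Cd^{-3},\qquad \mathrm{AC}^\star_{-\infty}-\mathrm{AC}^\star_{-d}\le C\rho^d .$$

## 5 Conclusion

The static controller of Lee et al. (2022) belongs to a family of finite-order optimal controllers, one for each finite latency of the adversary. The value approaches the Wasserstein end of this family exponentially fast, but may approach the mixed $\mathcal H_2/\mathcal H_\infty$ end only polynomially.

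We have not determined whether $O(d^{-2})$ improves to $O(d^{-3})$ for all plants, or whether the order bound is sharp for previews. Output feedback is also left open.

## A Proofs from Section 2

We use three standard facts.

**(F1) Distance formula** (Foias and Frazho, 1990). If $T_0,U_0$ are stable and rational with $U_0^*U_0=I$, then
$$\min_{\Theta\in\mathcal H_\infty}\|T_0+U_0\Theta\|_\infty=\sup_{v\in\mathcal H_2,\ \|v\|_2=1}\ \min_{r\in\mathcal H_2}\|T_0v+U_0r\|_2 .$$
Polynomials $\Theta$ give the same infimum. Indeed, the Fejér means $\Theta_j$ of any $\Theta$ converge in $\mathcal H_2$, and $T_0+U_0\Theta_j$ differs from the Fejér mean of $T_0+U_0\Theta$ by $o(1)$ uniformly.

**(F2) Riccati solution** (Başar and Bernhard, 1995; Hassibi et al., 1999). For $\gamma>\gamma_\infty$, the solution $P_\gamma\succeq0$ exists and $R_v:=\gamma^2I-B_w^\top P_\gamma B_w\succ0$. Let $K_\gamma$ be the central gain and $E_\gamma=R_v^{-1}B_w^\top P_\gamma$. Both $A+BK_\gamma$ and $(I+B_wE_\gamma)(A+BK_\gamma)$ are stable. For a fixed $R_u\succ0$, all square-summable trajectories satisfy
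$$\sum_{t\ge\ell}\big(\|z_t\|^2-\gamma^2\|v_t\|^2\big)=x_\ell^\top P_\gamma x_\ell+\sum_{t\ge\ell}\Big(\|u_t-K_\gamma x_t\|^2_{R_u}-\|v_t-E_\gamma(Ax_t+Bu_t)\|^2_{R_v}\Big),$$
where subscripts denote weighted Euclidean norms.

**(F3) Static feedback suffices** (cf. Khargonekar et al., 1988). Consider a plant with state $s$ and a finite-order controller with output $K_1s_t+K_2c_t$, whose state $c$ is driven by $(s,v)$. If it is stabilizing with gain below $\gamma$, then so is some static feedback.

To see this, take $\mathcal Y\succ0$ from the bounded real lemma for the closed loop:
$$\begin{bmatrix}A_c\\C_c\end{bmatrix}\mathcal Y\begin{bmatrix}A_c\\C_c\end{bmatrix}^\top+\gamma^{-2}\begin{bmatrix}B_c\\D_c\end{bmatrix}\begin{bmatrix}B_c\\D_c\end{bmatrix}^\top\prec\operatorname{diag}(\mathcal Y,I).$$
Delete the rows and columns belonging to $c$, and use $\mathcal Y\succeq[\mathcal Y_{11}\ \mathcal Y_{12}]^\top\mathcal Y_{11}^{-1}[\mathcal Y_{11}\ \mathcal Y_{12}]$. The result is the same inequality for the gain $K_1+K_2\mathcal Y_{21}\mathcal Y_{11}^{-1}$, with certificate $\mathcal Y_{11}$.

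### A.1 Proof of Lemma 1

Consider the joint covariance sequences of stationary pairs $(w,\delta)$ such that $w$ is white with covariance $\Sigma$, $\mathbb E\|\delta_0\|^2\le\varepsilon$, and $\mathbb E\,\delta_tw_{t-k}^\top=0$ for $k<d$. Regressing $\delta$ on $w$ shows that the resulting spectra of $v$ are exactly $\mathcal S_d$. Hence $\mathcal S_d$ is convex and weak-$*$ compact. The adversary can realize each element by generating $\delta'$ and $w_{<0}$ from its seed.

Conversely, fix any adversary and a rational $T$, and truncate $(w,\delta)$ to $[0,\tau)$. Pass to horizons along which the cost tends to its limsup and every time-averaged covariance converges. The limit satisfies the constraints above, so it defines some $\Phi\in\mathcal S_d$. If $v^\tau$ is the truncated disturbance, then
$$\tfrac1\tau\textstyle\sum_{t<\tau}\mathbb E\|z_t\|^2\le\tfrac1\tau\mathbb E\|Tv^\tau\|_2^2\to\langle X,\Phi\rangle .$$
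This proves the first claim. Sion's minimax theorem then gives $\inf_{T\text{ rational}}\mathrm{AC}_d(T)=\max_\Phi J(\Phi)$.

It remains to show that no policy costs less than $J(\Phi)$ against a stationary Gaussian $v$ with spectrum $\Phi$. Take a policy with finite cost. Switching to LQR at time $\tau$ and removing later disturbances gives
$$\sum_{t<\tau}\|z_t\|^2+x_\tau^\top P_\star x_\tau=\|T_\star v^\tau\|_2^2+\sum_{t=-1}^{\tau-2}\big(\|r_t\|^2+2r_t^\top(Fv^\tau)_t\big).$$
Since $r_t$ is a function of $v_{\le t}$, the $t$-th summand has mean at least $-\mathbb E\|\mathbb E[(Fv^\tau)_t\mid v_{\le t}]\|^2$. Replacing $v^\tau$ by $v$ here makes an error exponentially small in $\tau-t$. The expected right side, divided by $\tau$, therefore has liminf at least
$$\langle T_\star^*T_\star,\Phi\rangle-\mathbb E\big\|\mathbb E[(Fv)_0\mid v_{\le0}]\big\|^2=J(\Phi).$$
The equality holds because Gaussian conditional expectations are limits of finite linear filters. Finally, detectability and finite cost give $\sum_{t<\tau}\mathbb E\|x_t\|^2=O(\tau)$, so the expected terminal term is bounded along a subsequence. ∎

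### A.2 Proof of Theorem 1

Let $S=\gamma^2I-X$. Define $V_d(\gamma,T)$ as the supremum, over $\Delta\in L^2$ with $\hat\Delta(k)=0$ for $k<d$, of
$$\|TD\|_\Sigma^2-\gamma^2\|\Delta\|_\Sigma^2=2\gamma^2\operatorname{tr}(\hat D(0)\Sigma)-\gamma^2\operatorname{tr}\Sigma-\textstyle\int\operatorname{tr}(SD\Sigma D^*). \tag{7}$$

**Lemma 2.** *For rational $T$ and any $d$, finite or not, $\mathrm{AC}_d(T)=\inf_{\gamma>\|T\|_\infty}\{\gamma^2\varepsilon+V_d(\gamma,T)\}$.*

*Proof.* The inequality $\le$ follows from $\langle S,\mu\rangle\ge0$. By the covariance description of $\mathcal S_d$, the cost is concave and nondecreasing in the budget. Let $\gamma_0^2$ be a supergradient at $\varepsilon$. A sinusoid at the peak frequency earns at least $\varepsilon'\|T\|_\infty^2$ with budget $\varepsilon'$, so $\gamma_0\ge\|T\|_\infty$. The supergradient inequality gives $V_d(\gamma,T)\le\mathrm{AC}_d(T)-\gamma_0^2\varepsilon$ for $\gamma>\gamma_0$. Let $\gamma\downarrow\gamma_0$. ∎

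For a causal $W=\sum_jW_j\zeta^j$, let $\mathbf W$ be the lower triangular block Toeplitz matrix built from $W_0,\dots,W_{\ell-1}$. It commutes with the shift, so $G=\mathbf W^\top\mathbf W$ satisfies
$$G-Z^\top GZ=[W_{\ell-1}\cdots W_0]^\top[W_{\ell-1}\cdots W_0].$$
Since $Z$ is nilpotent, this equation determines $G$. Hence the matrices $\mathbf W^\top\mathbf W$ are exactly those satisfying $Z^\top GZ\preceq G$.

**Lemma 3.** *Let $d$ be finite, and let $W$ be stable and rational with $W^*W\preceq S$ and $G=\mathbf W^\top\mathbf W\succ0$. Then $V_d(\gamma,T)\le f_d(\gamma,G)$. Equality holds if $W^*W=S$ and $W$ is square with a stable inverse.*

*Proof.* Let $\mathbf D$ stack the $\ell$ coefficients of $D$ starting at index $\min(d,0)$. The integral in (7) is at least
$$\|WD\|_\Sigma^2\ge\operatorname{tr}(\mathbf D^\top G\mathbf D\Sigma).$$
If $d\ge1$, then $\mathbf D=(I,0,\dots,0)$, and substitution gives $f_d$. If $d\le0$, then $\mathbf D$ is free with last block $\hat D(0)$, and maximizing the resulting quadratic gives $f_d$. When $W$ has a stable inverse, every $\mathbf D$ extends to a $D$ for which all later coefficients of $WD$ vanish. This gives equality. ∎

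**Lemma 4.** *For $\gamma>\gamma_\infty$, the minimum of $\langle v,(\gamma^2I-\Lambda)v\rangle$ over $v\in\mathcal H_2$ with initial segment $\bar v$ is $\bar v^\top\Omega_\gamma\bar v$.*

*Proof.* Use the minimizing inputs in (2), followed by $u_t=K_\gamma x_t$. By (F2), every continuation of $\bar v$ satisfies $\langle v,(\Lambda-\gamma^2I)v\rangle\le-\bar v^\top\Omega_\gamma\bar v$.

Now take the continuation $v_t=E_\gamma(A+BK_\gamma)x_t$ and freeze it as an open-loop sequence. All the squares on the right of (F2) vanish along this trajectory, and the initial inputs minimize (2). The input sequence is therefore a stationary point of the convex function $u\mapsto\|z\|_2^2$, and hence its minimizer. So equality holds for this continuation. ∎

*The value.* Take a rational $T$ and $\gamma>\|T\|_\infty$, and let $W$ be the square spectral factor of $S$ with stable inverse. For every $v$,
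$$\|\mathbf W\bar v\|^2\le\|Wv\|_2^2\le\langle v,(\gamma^2I-\Lambda)v\rangle. \tag{8}$$
By Lemma 4, $G=\mathbf W^\top\mathbf W$ is feasible in (3). Lemmas 1–3 then give "$\ge$" in (3).

Conversely, let $(\gamma,G)$ be feasible, and write $G=\mathbf W^\top\mathbf W$. Apply (F1) with $T_0$ the stack of $T_\star$ and $\sum_{j<\ell}W_j\zeta^j$, and with $U_0=\operatorname{diag}(U,\zeta^\ell I)$. By Lemma 4,
$$\min_r\|T_0v+U_0r\|_2^2=\langle v,\Lambda v\rangle+\|\mathbf W\bar v\|^2\le\gamma^2\|v\|_2^2 .$$
So for each $\gamma'>\gamma$ there are a rational closed loop $T$ and a polynomial $W$, with the prescribed first $\ell$ coefficients, such that
$$T^*T+W^*W\prec\gamma'^2I. \tag{9}$$
Lemmas 2 and 3 give $\mathrm{AC}_d(T)\le\gamma'^2\varepsilon+f_d(\gamma',G)$. Letting $\gamma'\downarrow\gamma$ proves (3).

By Lemma 4, $\Omega_\gamma$ is concave in $\gamma^2$. The objective is affine or matrix-fractional in $(\gamma^2,G)$. This proves the convexity claims.

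*The order.* Start from a nearly optimal pair $(T,\gamma)$ in Lemma 2, with square spectral factor $W$. Then (9) holds for every $\gamma'>\gamma$. In the augmented plant (4),
$$y_t=\sum_{j<\ell}W_jv_{t-j}+\xi^\ell_{t-\ell+1}.$$
A strictly causal input $\xi^\ell$ can therefore produce any stable tail of $W$, and cannot alter its first $\ell$ coefficients. By (F3), some static feedback also achieves (9), with the same $G$. By Lemma 3, its cost is at most $\gamma'^2\varepsilon+f_d(\gamma',G)$. The same argument justifies Step 4 of Algorithm 1. We obtain a minimizing sequence $T_j$ whose maps $v\mapsto(x,u)$ have degree at most $n+p(\ell-1)$.

*Attainment.* Since $\varepsilon\|T_j\|_\infty^2\le\mathrm{AC}_d(T_j)$, a subsequence of the $\Theta_j$ converges weak-$*$ in $\mathcal H_\infty$. Ranks of finite Hankel matrices cannot increase in the limit. By Kronecker's theorem, the limiting closed loop is rational and obeys the same degree bound. It is bounded, hence stable.

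For rational $T$, the maximum in Lemma 1 equals the supremum over bounded densities: truncate $\Delta$ and take Fejér means of $\mu$. For each bounded density, $\langle T^*T,\Phi\rangle$ is weakly lower semicontinuous in $T$. Hence the limit is optimal.

Finally, let $B_w=I$, and take a minimal realization $s_{t+1}=A_cs_t+B_cv_t$, $x_t=C_xs_t$, $u_t=C_us_t$. Since $C_xB_c=I$, there are coordinates $s=(x,\xi)$ in which $v$ does not enter the update of $\xi$. The equations for $\xi$ and $u$ then form a controller with input $x$ and at most $n(\ell-1)$ states. By controllability of the realization, its closed-loop matrix is $A_c$, which is stable. ∎

### A.3 Proof of Proposition 1

Rescale so that $\sigma=1$, and first take $n=1$. By (5), $\Lambda$ is bounded on $\ell^1$. For large $\gamma$, a Neumann series gives $L\in1+\zeta^d\mathcal H_2$ such that $\Lambda L-\gamma^2(L-1)$ has no coefficients of index $\ge d$, and $\|L-1\|_{\ell^1}=O(\gamma^{-2})$. Moreover $L\ne1$, because $\Lambda_{d,0}=P_\star A_\star^d\ne0$. By continuity in $\gamma$, the numbers $\varepsilon=\|L-1\|_2^2$ cover all small budgets.

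Put $\Theta_0=-[FL]_+/L$, which has summable coefficients, and let $T_0$ be its closed loop. The form $\|T_0v\|_2^2-\langle v,\Lambda v\rangle$ is nonnegative and vanishes at $L$, so $\operatorname{Toep}(T_0^*T_0)L=\Lambda L$. For large $\gamma$ we have $\gamma>\|T_0\|_\infty$, and so $D=L$ maximizes (7) for $T_0$. Therefore
$$\mathrm{AC}_d^\star\le\max_{\Phi\in\mathcal S_d}\langle T_0^*T_0,\Phi\rangle=\langle L,\Lambda L\rangle .$$
On the other hand, any linear controller has
$$\mathrm{AC}_d(T)\ge\|TL\|_2^2=\langle L,\Lambda L\rangle+\|(\Theta-\Theta_0)L\|_2^2 .$$
Thus an optimal one has $\Theta=\Theta_0$.

Write $F=\alpha/(\zeta-A_\star)$ with $\alpha\ne0$. Then $[FL]_+=\alpha(L-L(A_\star))/(\zeta-A_\star)$, so
$$L(A_\star)/L=1+(\zeta-A_\star)\Theta_0/\alpha .$$
The right side maps $v$ to $v_t+(r_{t-1}-A_\star r_t)/\alpha$, a linear function of $v_t$ and the closed-loop state at time $t$. If the controller has $\nu$ states, $L$ is therefore rational of degree at most $1+\nu$. But $L-1$ is nonzero and vanishes to order $d$ at $0$, so $\nu\ge d-1$.

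For $n$ copies, the same argument applies to $LI_n$, whose degree is at least $nd$. ∎

## B Proofs for Section 3

We begin with three tools. The approximation kernels used below can be found in DeVore and Lorentz (1993).

**Lemma 5.** *Let $d\geq1$, and let $\Psi$ be a Hermitian trigonometric polynomial of degree less than $d$, with real coefficients and $\operatorname{Toep}(\Psi)\succeq\Lambda$. Then*
$$\mathrm{AC}_d^\star\le\langle\Psi,\Sigma\rangle+\varepsilon\|\Psi\|_\infty. \tag{10}$$

*Proof.* By (F1), $\|\Psi\|_\infty\ge\|\Lambda\|=\gamma_\infty^2$. For $\gamma^2>\|\Psi\|_\infty$, the Fejér–Riesz theorem gives $\gamma^2I-\Psi=W^*W$, with $W$ a polynomial of degree less than $d$ and $W_0$ invertible. Inequality (8) holds, so $G=\mathbf W^\top\mathbf W$ is feasible in (3). Since $G_{00}=\int(\gamma^2I-\Psi)$, we get $f_d(\gamma,G)=\langle\Psi,\Sigma\rangle$. ∎

Next, let $\nu=\nu_a+\nu_s$ be the Lebesgue decomposition of a finite positive measure. The closure of the polynomials in $L^2(\nu)$ contains $\mathcal H_\infty\oplus L^2(\nu_s)$ (Hoffman, 1962, Ch. 4). Apply this entrywise with $\nu=\operatorname{tr}\Phi$, approximating $\Theta$ on the absolutely continuous part and $-F$ on the singular part. By (1),
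$$J(\Phi)\le\langle X,\Phi_a\rangle+\langle N,\Phi_s\rangle\qquad\text{for every }\Theta\in\mathcal H_\infty. \tag{11}$$

Finally, suppose $\Phi\succeq cI$ is an integrable density and $\Theta$ minimizes $\langle X,\Phi\rangle$ over $\mathcal H_\infty$. The first-order condition is
$$[(F+\Theta)\Phi]_+=0. \tag{12}$$
Factor $\Phi=LL^*$ with $L\in\mathcal H_2$ outer (Wiener and Masani, 1957), so that $L^{-1}\in\mathcal H_\infty$. By (12), $\Gamma:=(F+\Theta)L=(F+\Theta)\Phi L^{-*}$ is strictly anticausal. Hence
$$\Gamma=[FL]_-=R_\star^{-1/2}B^\top(\zeta I-A_\star^\top)^{-1}\sum_{j\ge0}(A_\star^\top)^jP_\star B_w\hat L(j), \tag{13}$$
which is rational and bounded on the circle.

### B.1 Proof of Theorem 2

*Step 1: a saddle point.* Pointwise maximization in (7) gives
$$V_{-\infty}(\gamma,T)=\gamma^4\textstyle\int\operatorname{tr}(\Sigma S^{-1})-\gamma^2\operatorname{tr}\Sigma .$$
Take a minimizing sequence $(\gamma_j,T_j)$ from Lemmas 1 and 2. The $\gamma_j$ are bounded, so we may assume that $\gamma_j\to\gamma$ and $\Theta_j\to\Theta$ weak-$*$, with $\|T\|_\infty\le\gamma$.

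For $\gamma'>\gamma$, weak lower semicontinuity and monotonicity in the penalty give $V_{-\infty}(\gamma',T)\le\liminf_j V_{-\infty}(\gamma_j,T_j)$. Letting $\gamma'\downarrow\gamma$ shows that $S^{-1}$ is integrable and
$$\gamma^2\varepsilon+V_{-\infty}(\gamma,T)\le\mathrm{AC}^\star_{-\infty}.$$
Thus $(\gamma^2I-N)^{-1}\preceq S^{-1}$ is integrable too. Since $N$ is smooth, this forces $\gamma^2I-N\succeq cI$.

Let $\Phi=D\Sigma D^*+\mu$ maximize $J$ on $\mathcal S_{-\infty}$. By (11) and completion of the square in (7),
$$\mathrm{AC}^\star_{-\infty}\le\gamma^2\varepsilon+V_{-\infty}(\gamma,T)-\|S^{1/2}(D-\gamma^2S^{-1})\|_\Sigma^2-\langle S,\mu_a\rangle-\langle\gamma^2I-N,\mu_s\rangle .$$
Hence $\mu=0$, $D=\gamma^2S^{-1}$, and (11) is an equality. So $\Theta$ minimizes $\langle X,\Phi\rangle$ for $\Phi=\gamma^4S^{-1}\Sigma S^{-1}\succeq\sigma_{\min}(\Sigma)I$, and (12)–(13) apply.

*Step 2: $S$ is uniformly positive.* We have
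$$L^*SL=L^*(\gamma^2I-N)L-\Gamma^*\Gamma,\qquad (L^*SL)^2=\gamma^4L^*\Sigma L .$$
Pointwise, these give $c\|L\|^2\le\|\Gamma\|^2+\gamma^2\|\Sigma\|^{1/2}\|L\|$. Thus $L$ is bounded. So is $\Phi$, and therefore $S\succeq cI$.

*Step 3: one derivative.* Regard $S=\gamma^2I-N-(F+\Xi)^*(F+\Xi)$ as a function of $\theta$ and a complex matrix $\Xi$. Let
$$\psi(\theta,\Xi)=(F+\Xi)S^{-1}\Sigma S^{-1},$$
which is half the gradient of $\operatorname{tr}(\Sigma S^{-1})$ in $\Xi$. On the convex set $\{\Xi:S\succ0\}$, the second derivative of this function in a direction $H$ is at least $2\operatorname{tr}(S^{-1}\Sigma S^{-1}H^*H)\ge c\|H\|_F^2$.

Put $\Theta_h(\theta)=\Theta(\theta+h)$. By (12), $[\psi(\cdot+h,\Theta_h)]_+=0$ for all $h$. For small $h$, Step 2 keeps all arguments below in a compact part of the domain, so
$$0=\operatorname{Re}\big\langle\psi(\cdot+h,\Theta_h)-\psi(\cdot,\Theta),\ \Theta_h-\Theta\big\rangle_{L^2}\ge c\|\Theta_h-\Theta\|_2^2-C|h|\,\|\Theta_h-\Theta\|_2 .$$
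Hence $\Theta$ lies in the Sobolev algebra $W^{1,2}$.

*Step 4: analyticity.* We use the parameter trick of Angenent (1990). Regard $\mathcal W=W^{1,2}\cap\mathcal H_2$ as a real Banach space. The map
$$(h,\Xi)\mapsto[\psi(\cdot+h,\Xi)]_+\in\mathcal W$$
is real-analytic near $(0,\Theta)$, since it is built from translates of $F$ and $N$ by sums, products, adjoints and inversion. Its derivative in $\Xi$ is $H\mapsto[\mathcal AH]_+$, where the Hessian $\mathcal A(\theta)$ is uniformly positive and has $W^{1,2}$ entries.

This derivative is injective by positivity. To solve $[\mathcal AH]_+=f$, take Galerkin solutions $H_j$ among polynomials of degree at most $j$. Pair the Galerkin equation with $H_j$, and its $\theta$-derivative with $H_j'$, to get
$$c\|H_j\|_2\le\|f\|_2,\qquad c\|H_j'\|_2\le\|f'\|_2+C\|H_j\|_\infty .$$
Since $\|H\|_\infty^2\le C\|H\|_2\|H\|_{W^{1,2}}$, the $H_j$ are bounded in $\mathcal W$, and a weak limit solves the equation.

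The analytic implicit function theorem now shows that the continuous solution curve $h\mapsto\Theta_h$ is analytic near $0$. Evaluating at each $\theta$ shows that $\Theta$ is real-analytic on the circle.

*Step 5: truncation.* By Steps 2 and 4, the coefficients of $D=\gamma^2S^{-1}$ decay exponentially. Deleting those of index below $-k$ does not increase the adversary's power. It gives $\Phi_k\in\mathcal S_{-k}$ with $\Phi_k\succeq(1-C\rho^k)\Phi$. As $J$ is monotone and positively homogeneous, $\mathrm{AC}^\star_{-k}\ge(1-C\rho^k)\mathrm{AC}^\star_{-\infty}$. ∎

### B.2 Proof of Theorem 3

Let $\kappa$ be the Fejér–Korovkin kernel of degree $d-1$. It is even and nonnegative, with mean one and $\hat\kappa(1)=\cos\frac\pi{d+1}$. Since $1-\cos k\theta\le k^2(1-\cos\theta)$,
$$0\le1-\hat\kappa(k)\le\frac{\pi^2k^2}{2(d+1)^2}.$$

Multiplying the $(i,j)$ block of an operator by $\hat\kappa(i-j)$ is an average of unitary conjugations, so it preserves order. It sends $\operatorname{Toep}(X)$ to $\operatorname{Toep}(\kappa*X)$. Summing over diagonals shows that it changes $\Lambda$ by at most $\eta=\pi^2c_\Lambda/(d+1)^2$ in norm.

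Thus, for any rational $T$, Lemma 5 applies to $\Psi=\kappa*X+\eta I$. It gives $\mathrm{AC}_d^\star\le\mathrm{AC}_{+\infty}(T)+\eta(\varepsilon+\operatorname{tr}\Sigma)$. Take the infimum over $T$. ∎

### B.3 Proof of Theorem 4

The minimizer $T_b$ exists by weak-$*$ compactness. Its value is $\mathrm{AC}^\star_{+\infty}$ by the Fejér approximation in (F1). Strong convexity gives uniqueness and
$$\mathrm{NC}(T)+\varepsilon\|T\|_\infty^2\ge\mathrm{AC}^\star_{+\infty}+\|T-T_b\|_\Sigma^2 .$$

Let $\eta$ exceed $\mathrm{AC}^\star_d-\mathrm{AC}^\star_{+\infty}$ by an amount in $(0,1]$. By Lemmas 1–3, there are a rational $T$ and $\gamma>\|T\|_\infty$, with spectral factor $W$ and tail $\widetilde W=\sum_{j\ge d}W_j\zeta^j$, such that
$$\gamma^2\varepsilon+f_d(\gamma,\mathbf W^\top\mathbf W)=\gamma^2\varepsilon+\mathrm{NC}(T)+\|\widetilde W\|_\Sigma^2\le\mathrm{AC}^\star_{+\infty}+\eta .$$
Hence $\gamma\le C$, $\|X-X_b\|_2^2\le C\eta$, and $\|\widetilde W\|_2^2\le C\eta$. Also,
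$$X=\big\{\gamma^2I-(W-\widetilde W)^*(W-\widetilde W)\big\}-W^*\widetilde W-\widetilde W^*W+\widetilde W^*\widetilde W,$$
where the term in braces has degree less than $d$.

Let $\phi$ be $X_b$ minus its de la Vallée Poussin mean. The multiplier of this mean lies in $[0,1]$, equals $1$ for $|k|\le d$, and vanishes for $|k|\ge2d$. Moreover, $\|\phi\|_\infty\le4\gamma_b^2$. Since $\phi$ is orthogonal to the term in braces and $\|W\|_\infty\le\gamma$,
$$\|\phi\|_2^2\le\langle X_b,\phi\rangle\le C\sqrt\eta\,\|\phi\|_2+C\eta .$$
Thus $\|\phi\|_2^2\le C\eta$, which proves (6).

Now suppose $\gamma_b^2>\|N\|_\infty$, and let $\Phi=\Sigma+\mu$ maximize $J$ on $\mathcal S_{+\infty}$. By (11),
$$\mathrm{AC}^\star_{+\infty}\le\mathrm{NC}(T_b)+\langle X_b,\mu_a\rangle+\langle N,\mu_s\rangle\le\mathrm{NC}(T_b)+\gamma_b^2\varepsilon=\mathrm{AC}^\star_{+\infty}.$$
Therefore
$$\mu_s=0,\qquad\langle I,\mu\rangle=\varepsilon,\qquad\langle\gamma_b^2I-X_b,\mu\rangle=0,\qquad T_b\text{ minimizes }\langle X,\Phi\rangle. \tag{14}$$

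For the second claim, note that $\|T_b-T_\star\|_\Sigma^2=\mathrm{NC}(T_b)-\mathrm{NC}(T_\star)\le\varepsilon\|T_\star\|_\infty^2$. For small $\varepsilon$, the hypotheses thus imply that $\gamma_b^2>\|N\|_\infty$ and that $\|T_b(e^{i\theta})\|$ is not almost everywhere constant. By (14), $\det(\gamma_b^2I-X_b)$ vanishes on a set of positive measure.

Exponential decay in (6) would make $X_b$ real-analytic. The determinant would then vanish identically, giving $\|T_b(e^{i\theta})\|\equiv\gamma_b$, a contradiction. ∎

### B.4 Proof of Theorem 5

*Structure.* Rescale so that $\Sigma=1$. By (14), formula (13) applies with $\Phi=1+\mu$. Put
$$g=\Gamma^*\Gamma,\qquad q=X_b-N=g/\Phi,\qquad Y=\gamma_b^2-N-g .$$
By (14), $X_b=\gamma_b^2$ where $\mu>0$, and $q=g$ elsewhere. Hence
$$S:=\gamma_b^2-X_b=\max(Y,0),\qquad\mu=\frac{\max(-Y,0)}{\gamma_b^2-N}.$$
This is the stated formula for $X_b$. Since $\int\mu=\varepsilon$, the function $Y$ is negative somewhere, and $g\not\equiv0$.

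*Lower bound.* Two integrations by parts give $k^2\hat S(k)=\sum_jc_je^{-ik\theta_j}+O(1/k)$, where the $\theta_j$ are the simple zeros of $Y$ and each $c_j\ne0$. The mean of $|k^2\hat S(k)|^2$ over $2d\le k<4d$ tends to $\sum_j|c_j|^2$. If a simple zero exists, (6) gives the bound $cd^{-3}$ for large $d$. Monotonicity extends it to all $d\geq 1$.

*Upper bound.* If $Y\le0$ everywhere, then $X_b$ is constant and the gap is zero by (10). Otherwise, we round off the corners of $X_b$ while keeping it achievable. It suffices to treat large $d$.

Fix a symmetric pair of closed arcs $\mathcal I$ on which $Y>0$ and $g>0$. At every zero of $Y$ we have $g=\gamma_b^2-N>0$. So there are smooth even cutoffs $\chi,\tilde\chi$ with values in $[0,1]$ such that:

- $\chi=1$ near the zeros of $Y$;
- $\tilde\chi=1$ near $\operatorname{supp}\chi$;
- $\operatorname{supp}\tilde\chi$ avoids $\mathcal I$ and the zeros of $g$.

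Let $\kappa$ be the normalized Jackson kernel $(\sin(j\theta/2)/\sin(\theta/2))^6$ with $j=\lceil d/3\rceil$. It has degree less than $d$, and $\int|\theta|^a\kappa=O(d^{-a})$ for $a=1,2,3$. Set
$$e_0=\tilde\chi\cdot\big(\chi S-\kappa*(\chi S)\big).$$
The function $\chi S$ is Lipschitz with Fourier coefficients $O(k^{-2})$, and $|1-\hat\kappa(k)|\le C\min(1,k^2/d^2)$. Hence $\|e_0\|_\infty=O(d^{-1})$ and $\|e_0\|_2^2=O(d^{-3})$. Since $q\ge c$ on $\operatorname{supp}\tilde\chi$, the function $\varphi_0=\log(1+e_0/q)$, extended by zero, obeys the same bounds.

We add an even correction $\varphi_1$ supported in $\mathcal I$, so that $\varphi=\varphi_0+\varphi_1$ satisfies two conditions:

1. $\int g\varphi=0$.
2. The transform $\mathcal H\varphi(a)=\int\frac{\zeta+a}{\zeta-a}\varphi$ vanishes to order $n$ at each eigenvalue of $A_\star$.

For even $\varphi$, these conditions say that $\varphi$ is orthogonal to a fixed finite-dimensional space of even real-analytic functions. A basis of that space remains independent on $\mathcal I$, so it has a dual family of smooth even functions supported in $\mathcal I$. Using this family gives $\|\varphi_1\|_{C^3}\le C\|\varphi_0\|_2=O(d^{-3/2})$.

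The function $O_\varphi=\exp(\mathcal H\varphi/2)$ lies in $\mathcal H_\infty$, and $|O_\varphi|^2=e^\varphi$. By the second condition, $F(O_\varphi-1)\in\mathcal H_\infty$. If $\Theta_b$ is the parameter of $T_b$, then $(F+\Theta_b)O_\varphi$ therefore has the form $F+\tilde\Theta$ with $\tilde\Theta\in\mathcal H_\infty$. The corresponding closed loop has
$$\tilde X=N+qe^\varphi=X_b+e_0+e_1,\qquad e_1=g(e^{\varphi_1}-1).$$
We check three properties of $\tilde X$.

First, $\tilde X\le\gamma_b^2$ for large $d$. Indeed, $S-e_0\ge(1-\chi)S\ge0$, and $e_1$ is small and supported on $\mathcal I$, where $(1-\chi)S\ge c$.

Second, $\int\tilde X\le\int X_b+O(d^{-3})$. Using $1=\Phi-\mu$, $\Phi q=g$, $\mu S=\mu e_1=0$, and $\int g\varphi=0$, we get
$$\int(e_0+e_1)\le\int g(e^\varphi-1-\varphi)+\int\mu\,(\kappa*S).$$
The first term is $O(\|\varphi\|_2^2)=O(d^{-3})$. For the second, $\mu(t)S(t-\theta)$ is nonzero only if a zero of $Y$ lies between $t-\theta$ and $t$. This happens on a set of $t$ of measure $O(|\theta|)$, where both factors are $O(|\theta|)$. The second term is thus $O(\int|\theta|^3\kappa)=O(d^{-3})$.

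Third, $\tilde X$ is uniformly within $O(d^{-3})$ of an even trigonometric polynomial of degree less than $d$. To see this, write
$$\tilde X=\gamma_b^2-\kappa*(\chi S)+\big\{e_1-(1-\chi)S\big\}+(1-\tilde\chi)\,\kappa*(\chi S).$$
The term in braces is bounded in $C^3$, so Jackson's theorem applies to it. The last term is $O(d^{-3})$ by the third moment of $\kappa$, because the supports of $1-\tilde\chi$ and $\chi$ are separated.

Hence there is an even $\Psi$ of degree less than $d$ with $\tilde X\le\Psi\le\tilde X+O(d^{-3})$. It satisfies $\operatorname{Toep}(\Psi)\succeq\operatorname{Toep}(\tilde X)\succeq\Lambda$, so (10) gives
$$\mathrm{AC}_d^\star\le\int X_b+\varepsilon\gamma_b^2+O(d^{-3})=\mathrm{AC}^\star_{+\infty}+O(d^{-3}).\qquad∎$$
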